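# A Short Proof of the Pseudo Data Approximation for Robust Smoothers, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Summary

Oh, Nychka and Lee state that a penalized M-type smoother is asymptotically equivalent to a least squares smoother applied to pseudo data. Two examples show that their five assumptions, read literally, do not imply this. We prove the equivalence under those assumptions with two additions: the functions in the reproducing kernel Hilbert space are continuous, and the design is regular, for example equally spaced. Neither addition can simply be omitted. For a continuous kernel the whole proof consists of one contraction, two second moments and a bound on the leverages. The contraction argument applies to any quadratic penalty satisfying a leverage condition, and gives a rate for the remainder.

*Some key words:* Contraction mapping; Leverage; M-estimation; Penalized least squares; Pseudo data; Robust smoothing.

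## 1. Introduction

This paper concerns the approximation of a robust smoother by a linear one. Theorem 1 of Oh, Nychka and Lee (2006), henceforth ONL, asserts that the distance between a penalized M-type estimate and the least squares estimate based on *pseudo data* is negligible relative to the error of the latter. Their argument uses a covering of a ball in function space, Brouwer's theorem and a separate analysis of the roughness of the estimate.

All three can be avoided. The least squares estimate is one step of the ES–algorithm of ONL started at the true function, and the robust estimate is a fixed point of that step. In the norm defined by the penalized least squares criterion, the step is locally a contraction with a small constant. The two estimates are therefore close.

We do not prove the theorem exactly as printed, because in that form it is false. The proof of Lemma 2 of ONL bounds a squared normalized norm by a multiple of $n^{-2}\sum(f_i-g_i)^4$, where the definition of the norm gives the factor $n^{-1}$. Section 4 shows that no other argument can fill this gap. However, in their Appendix A, ONL justify their assumptions by supposing that the function space consists of continuous functions and that the design is roughly uniform. We prove their conclusion throughout that setting, with no further moment condition, no bound on the score function and no eigenvalue assumption. All references to ONL are to the draft of 14 July 2006; the journal version has not been compared with it.

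### 1·1. *Previous work*

Linearization by a fixed point argument is due to Huber (1973) for regression and to Cox (1983) for smoothing splines. Kalogridis and Van Aelst (2019) carry it over to penalized splines. Our leverage condition is a penalized analogue of Huber's requirement that the largest leverage times the dimension tend to zero. Bounding a random Hessian by its Frobenius norm is also his device (Huber, 1981, Ch. 7).

Contraction mappings are used to linearize penalized likelihood estimates by Cox and O'Sullivan (1990), and to obtain deterministic inequalities for M-estimators by Kuchibhotla (2018). A norm that includes the penalty, and its control of the supremum norm, appear in Shang and Cheng (2013, Lemma 3.1) and Kalogridis (2026, Proposition 2). Those two papers treat random designs by empirical process methods.

The present proof combines these ideas at the level of the smoothing matrix $A$. The additional step is to locate the fixed point in the penalized norm but measure the remainder in the Euclidean norm. This brings in $\operatorname{tr}A^2$, so the remainder can be compared directly with the exact risk.

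### 1·2. *Outline of the paper*

Section 2 defines the estimates and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. Appendices A–C contain the complete proof for continuous kernels. Appendix D treats a borderline case and is not needed for that proof.

## 2. Penalized smoothing and pseudo data

### 2·1. *The two estimates*

Let $y_i=g(x_i)+\epsilon_i$ for $i=1,\dots,n$. The points $x_i\in[0,1]$ are distinct and nonrandom, and may depend on $n$. A function and its vector of values at these points share a symbol, and scalar functions act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|u\|_n=n^{-1/2}\|u\|$ and $\|u\|_\infty=\max_i|u_i|$.

Given a loss $\rho$, a nonnegative definite matrix $R$ and $\lambda=\lambda_n>0$, the robust criterion is

$$\sum_{i=1}^n\rho(y_i-f_i)+\lambda f^TRf.\tag{1}$$

Put $\psi=\rho'/2$ and $A=(I+\lambda R)^{-1}$. The score equation $\lambda Rf=\psi(y-f)$ is equivalent to $f=T(f)$, where

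$$T(f)=A\{f+\psi(y-f)\}\tag{2}$$

is one step of the ES–algorithm. With $\xi_i=\psi(\epsilon_i)$, the pseudo data are $g+\xi$, and their least squares smooth is $\tilde g=A(g+\xi)=T(g)$. Let $d=\tilde g-g$, and let $C_n=E\|d\|_n^2$, assumed positive.

When $\rho$ is convex, $\hat g$ denotes the minimizer of (1). Otherwise our results assert that, with probability tending to one, (1) has a strict local minimizer $\hat g$ with the stated property. The argument of ONL likewise concerns the existence of a root of the score equation.

### 2·2. *The penalized norm*

Let $B=A^{1/2}$, so that $\|B\|\le1$, and let $a_n=\max_iA_{ii}$. Define

$$\|u\|_*^2=\|B^{-1}u\|^2=\|u\|^2+\lambda u^TRu.$$

If $e_i$ is the $i$th coordinate vector, then $u_i=(Be_i)^TB^{-1}u$ and $\|Be_i\|^2=A_{ii}$. Hence

$$\|u\|\le\|u\|_*,\qquad\|u\|_\infty\le a_n^{1/2}\|u\|_*.\tag{3}$$

## 3. Asymptotic theory

### 3·1. *Assumptions*

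In the present notation the assumptions of ONL are as follows.

*Assumption 1.* The errors are independent, with a common distribution of mean zero.

*Assumption 2.* The function $\psi$ is twice continuously differentiable and $L=\sup|\psi''|<\infty$. Also $E\psi(\epsilon_1)=0$, $E\psi'(\epsilon_1)=1$, and both $\sigma^2=\operatorname{var}\psi(\epsilon_1)$ and $\tau^2=\operatorname{var}\psi'(\epsilon_1)$ are finite.

*Assumption 3.* The function $g$ belongs to a reproducing kernel Hilbert space $\mathcal H$ on $[0,1]$, with kernel $K$, whose closed balls are compact in $L_2$. The penalty matrix is $R=W^{-1}$, where $W_{ij}=K(x_i,x_j)$.

*Assumption 4.* $C_n\to0$.

*Assumption 5.* $a_n\to0$, and $\operatorname{tr}A/\lambda$ and $\operatorname{tr}A/n$ are bounded by a constant $M$.

The conclusion at issue is

$$\|\hat g-\tilde g\|_n/\sqrt{C_n}\longrightarrow0\quad\text{in probability.}\tag{4}$$

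Two identities follow from Assumptions 1 and 2. The first is

$$nC_n=\|Ag-g\|^2+\sigma^2\operatorname{tr}A^2.\tag{5}$$

For the second, let $D$ be the diagonal matrix of the centred variables $\zeta_i=1-\psi'(\epsilon_i)$. The mean value theorem, applied to each coordinate inside the braces in (2), gives

$$T(f)-T(h)=A(D+\Delta)(f-h),\qquad|\Delta_{ii}|\le L\max(|f_i-g_i|,|h_i-g_i|),\tag{6}$$

where $\Delta$ is diagonal and depends on $f$ and $h$.

### 3·2. *The equivalence theorem*

Define

$$\kappa_n=a_n(1+\operatorname{tr}A+\lambda g^TRg).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R$ be any nonnegative definite matrix. If $\kappa_n\to0$, then*

$$\|\hat g-\tilde g\|_n/\sqrt{C_n}=O_p(\kappa_n^{1/2}).$$

Call the design *regular* if all its points lie in a closed set $X\subset[0,1]$ such that

$$\liminf_{n\to\infty}n^{-1}\#\{i:x_i\in U\}>0$$

for every open interval $U$ meeting $X$. Equally spaced designs are regular. So is any design whose empirical distribution converges weakly to a distribution whose support contains the design points.

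**Corollary 1.** *Under Assumptions 1–5, if $K$ is continuous and the design is regular, then $\kappa_n\to0$ and (4) holds.*

The corollary is deduced in Appendix A, and the theorem is proved in Appendix B.

### 3·3. *The borderline case*

Suppose only that $k=\sup_xK(x,x)$ is finite. Under Assumption 3 the matrix $A=W(W+\lambda I)^{-1}$ is dominated by $W/\lambda$. Also $g^TRg\le\|g\|_{\mathcal H}^2$, because $g^TRg$ is the squared norm of the projection of $g$ onto the span of the $K(x_i,\cdot)$. Assumption 5 then gives

$$a_n\le k/\lambda,\qquad\kappa_n\le1+kM+k\|g\|_{\mathcal H}^2.\tag{7}$$

Thus, for a bounded kernel, the assumptions of ONL already make $\kappa_n$ bounded. The next result limits the ways in which (4) can then fail.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $a_n\to0$ and $\kappa_n=O(1)$. Then (4) holds provided that*

*a) $\|Ag-g\|_\infty\to0$, and*

*b) $nC_n\to\infty$ or $\sigma=0$.*

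**Corollary 2.** *Under Assumptions 1–5, if every function in $\mathcal H$ is continuous and the design is regular, then (4) holds.*

## 4. Two counterexamples

Both examples satisfy Assumptions 1–5 and have a bounded kernel. Both use the convex loss $\rho=2c_0\log\cosh$ suggested by ONL, so that $\psi=c_0\tanh$, with $c_0$ chosen to make $E\psi'(\epsilon_1)=1$.

### 4·1. *A continuous kernel and an irregular design*

Take $K(x,x')=\min(x,x')$, $g(x)=x$ and standard normal errors. The balls of $\mathcal H$ are compact by the Arzelà–Ascoli theorem. Let $\lambda=m=\lfloor n^{1/2}\rfloor$. Place $m$ points in $[1-n^{-2},1]$ and the others in $(0,n^{-2}]$, and let $v$ be the indicator vector of the first group.

The entries of $W-vv^T$ and of $g-v$ are at most $n^{-2}$ in modulus. Since $A=I-\lambda(W+\lambda I)^{-1}$, the resolvent identity gives $\|A-vv^T/(2m)\|\le1/(nm)$. Consequently

$$a_n\sim\frac1{2m},\qquad\operatorname{tr}A\to\frac12,\qquad nC_n\sim\frac m4,\qquad\|\tilde g-v/2\|=O_p(1),$$

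and Assumptions 1–5 hold.

The score equation reads $\hat g=W\psi(y-\hat g)/m$. Put $t_n=v^T\psi(y-\hat g)/m$. As $\psi$ is bounded and Lipschitz,

$$\|\hat g-t_nv\|_\infty=O(n^{-1}),\qquad t_n=\frac1m\sum_{i:v_i=1}\psi(\epsilon_i+1-t_n)+O(n^{-1}).$$

Let $\mu(t)=E\psi(\epsilon_1+t)$, so that $\mu(0)=0$. The upper level sets of $\psi'$ are intervals centred at zero, and shifting a standard normal variable lowers the probability of each. Hence $\mu'(t)<1$ for $t\ne0$, and $\mu(1/2)<1/2$. By continuity there is $t_*<1/2$ with $\mu(1-t_*)<t_*$.

If $t_n\ge t_*$, monotonicity of $\psi$ gives

$$t_*\le\frac1m\sum_{i:v_i=1}\psi(\epsilon_i+1-t_*)+O(n^{-1}).$$

By the law of large numbers this event has probability tending to zero. Therefore $\|\hat g-\tilde g\|_n/\sqrt{C_n}\ge1-2t_*-o_p(1)$, and (4) fails.

### 4·2. *An equally spaced design and a discontinuous kernel*

Take $x_i=i/n$, $g=0$, $\lambda=n^{1/2}$ and the nugget kernel $K(x,x')=1+1\{x=x'\}$. Every function in $\mathcal H$ is constant almost everywhere, and the image of a closed ball in $L_2$ is a compact interval of constants. With $\mathbf 1$ the vector of ones,

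$$A=(1+\lambda)^{-1}I+\gamma_n\mathbf 1\mathbf 1^T/n,\qquad\gamma_n\to1.$$

Thus $a_n\sim n^{-1/2}$, $\operatorname{tr}A\sim\lambda$ and $nC_n\to2\sigma^2$.

Let $w$ be a small positive multiple of the component of $\tanh^3t$ orthogonal to $t$ and $\tanh t$ in $L_2[-1,1]$. It is odd and nonzero. Give the errors the density $1/2+w$ on $[-1,1]$. Then Assumptions 1–5 hold, while $E(\zeta_1\xi_1)=c_0^2E\tanh^3\epsilon_1>0$.

If (4) held, we would have $\|\hat g-\tilde g\|=o_p(1)$ and $\|\hat g\|=O_p(1)$. By (6), $\hat g-\tilde g=A(D+\Delta)\hat g$ with $|\mathbf 1^T\Delta\hat g|\le L\|\hat g\|^2$. Multiply by $n^{-1/2}\mathbf 1^T$, and use $\mathbf 1^TA=\{1+o(1)\}\mathbf 1^T$ and $\|\zeta\|_n=O_p(1)$. This gives

$$o_p(1)=n^{-1/2}\zeta^T\hat g=n^{-1/2}\zeta^TA\xi+o_p(1)=E(\zeta_1\xi_1)+o_p(1),$$

a contradiction.

## 5. Conclusions

For a continuous kernel and a regular design, the equivalence stated by ONL follows from their assumptions by an elementary finite dimensional argument. A further argument extends it to every space of continuous functions. The compactness in Assumption 3 is never invoked.

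The examples show that neither added hypothesis of Corollary 2 can be deleted, and that $\kappa_n\to0$ cannot be relaxed to $\kappa_n=O(1)$ as a condition for (4). The first example violates only condition a) of Theorem 2, and the second only condition b). Smoothing parameters chosen from the data and nonquadratic penalties are not covered.

## A. Verification of the leverage condition

We deduce Corollary 1 from Theorem 1. For a regular design, any continuous $f$ that is not identically zero on $X$ has $\liminf\|f\|_n>0$. Since $\|W\|\le nk$, the eigenvalues of $I-A$ are at least $\lambda/(\lambda+nk)$. By (5), $\sqrt{C_n}\ge\|g\|_n\lambda/(\lambda+nk)$. Assumption 4 therefore implies that

$$\text{either }g=0\text{ on }X,\quad\text{or }\lambda/n\to0.\tag{8}$$

Fix $\delta>0$. Cover $X$ by finitely many open intervals meeting $X$, within each of which $K(x,x)-2K(x,x')+K(x',x')\le\delta$. For some $c=c(\delta)$ and all large $n$, each interval contains at least $n/c$ design points.

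Given $u\in\mathbb R^n$ and $i$, there is thus an $x_j$ in the same interval as $x_i$ with $u_j^2\le c\|u\|^2/n$. The Cauchy–Schwarz inequality gives

$$(u_i-u_j)^2\le(e_i-e_j)^TW(e_i-e_j)\,u^TRu\le\delta\,u^TRu,$$

and a second application gives $u_i^2\le(c/n+\delta/\lambda)\|u\|_*^2$. For $u=Ae_i$ we have $u_i=\|u\|_*^2=A_{ii}$. Hence $a_n\le c/n+\delta/\lambda$. Using $\operatorname{tr}A\le na_n$ and $\operatorname{tr}A\le M\lambda$, we obtain

$$\kappa_n\le(1+c)a_n+\delta M+(c\lambda/n+\delta)\,g^TRg.$$

By (8), $\limsup\kappa_n\le\delta(M+\|g\|_{\mathcal H}^2)$. Since $\delta$ is arbitrary, $\kappa_n\to0$. ∎

## B. Proof of Theorem 1

We use the two lemmas of Appendix C. Put $s=(nC_n)^{1/2}$, so that $\|d\|=O_p(s)$, and define

$$\beta=\|BDB\|+L\|d\|_\infty,\qquad\theta=\beta\,(1+2La_n^{1/2}\|d\|_*).\tag{9}$$

By Lemma 2, both $a_n^{1/2}\|d\|_*$ and $\|BDB\|$ are $O_p(\kappa_n^{1/2})$. By (3), so is $\theta$. Lemma 1 therefore applies with probability tending to one.

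If $\sigma>0$, Lemma 2 b) with $P=A$ and (5) give $\|ADB\|=O_p(a_n^{1/2}s)$. By Lemma 1 a),

$$\|\hat g-\tilde g\|\le4\|ADB\|\,\|d\|_*+2\theta\|d\|=O_p(\kappa_n^{1/2}s).$$

If $\sigma=0$, then $d$ is nonrandom and $E\|BDd\|^2=\tau^2\sum_iA_{ii}d_i^2\le\tau^2a_ns^2$. Lemma 1 b) gives

$$\|\hat g-\tilde g\|/s\le O_p(a_n^{1/2})+2\theta,\tag{10}$$

which is again $O_p(\kappa_n^{1/2})$. ∎

## C. Two lemmas

**Lemma 1 (Contraction).** *If $\theta\le1/2$ in (9), then (1) has a strict local minimizer $\hat g$, which is the unique minimizer when $\rho$ is convex, such that*

*a) $\|\hat g-\tilde g\|\le4\|ADB\|\,\|d\|_*+2\theta\|d\|$,*

*b) $\|\hat g-\tilde g\|\le2\|BDd\|+2\theta\|d\|$.*

*Proof.* Since $\|Au\|_*=\|Bu\|$ and $\|B\|\le1$, identity (6) gives

$$\|T(f)-T(h)\|_*\le(\|BDB\|+\|\Delta\|)\,\|f-h\|_*.$$

In particular, $\|T(\tilde g)-\tilde g\|_*=\|T(\tilde g)-T(g)\|_*\le\beta\|d\|_*$. On the ball $\|f-\tilde g\|_*\le2\beta\|d\|_*$, inequality (3) yields

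$$\|BDB\|+L\|f-g\|_\infty\le\beta+2La_n^{1/2}\beta\|d\|_*=\theta.\tag{11}$$

So $T$ has Lipschitz constant at most $1/2$ on this ball, and moves its centre by at most half the radius. It therefore maps the ball into itself and has a fixed point $\hat g$ there.

Half the Hessian of (1) at $\hat g$ is $B^{-1}\{I-B(D+\Delta')B\}B^{-1}$, with $\Delta'$ diagonal and $\|\Delta'\|\le L\|\hat g-g\|_\infty$. This is positive definite by (11). Hence $\hat g$ is a strict local minimizer, and is the unique minimizer if (1) is convex.

For a), note that $\|\hat g-g\|_*\le(1+2\beta)\|d\|_*\le2\|d\|_*$. By (6),

$$\hat g-\tilde g=T(\hat g)-T(g)=A(D+\Delta)(\hat g-g),$$

and $\|\Delta\|\le\theta$ by (11). Thus

$$\|\hat g-\tilde g\|\le2\|ADB\|\,\|d\|_*+\theta(\|d\|+\|\hat g-\tilde g\|),$$

and a) follows because $\theta\le1/2$.

For b), the contraction property gives $\|\hat g-\tilde g\|_*\le2\|T(\tilde g)-\tilde g\|_*$. By (6), the right side is at most $2\|BDd\|+2L\|d\|_\infty\|d\|$. Now use (3) and $L\|d\|_\infty\le\theta$. ∎

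**Lemma 2 (Second moments).** *Under Assumptions 1 and 2,*

*a) $a_nE\|d\|_*^2\le(1+\sigma^2)\kappa_n$,*

*b) $E\|PDB\|^2\le\tau^2a_n\operatorname{tr}(P^TP)$ for every nonrandom $n\times n$ matrix $P$.*

*Proof.* We have $d=A\xi-(I-A)g$ and $A^{-1}(I-A)=\lambda R$. Therefore

$$E\|d\|_*^2=\sigma^2\operatorname{tr}A+\lambda g^T(I-A)Rg\le\sigma^2\operatorname{tr}A+\lambda g^TRg,$$

since $AR$ is nonnegative definite. This gives a).

The matrix $PDB=\sum_i\zeta_i(Pe_i)(Be_i)^T$ is a sum of independent centred terms. Its squared Frobenius norm has expectation $\tau^2\sum_i\|Pe_i\|^2A_{ii}$, which gives b). ∎

## D. Proofs for the borderline case

*Proof of Theorem 2.* Lemma 2 gives $a_n^{1/2}\|d\|_*=O_p(1)$, and condition a) gives $\|d\|_\infty\le\|A\xi\|_\infty+o(1)$. By Lemma 1 a), it suffices to show that

$$\|A\xi\|_\infty,\qquad\|BDB\|,\qquad\|ADB\|/(a_n^{1/2}s)\tag{12}$$

tend to zero in probability. When $\sigma=0$, inequality (10) shows that the first two suffice.

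Each quantity in (12) is a seminorm of $\xi$ or of $\zeta$. Given $\delta>0$, truncate and centre to write each $\xi_i$ and $\zeta_i$ as a bounded centred variable plus a centred variable of variance at most $\delta$. By (3), (5) and the calculations in Lemma 2, the second parts contribute mean squares of at most $\delta\kappa_n$, $\delta\kappa_n$ and $\delta/\sigma^2$. As $\delta$ is arbitrary, it remains to treat the bounded parts. We denote these again by $\xi$ and $\zeta$, keep $s$ and $\sigma$ unchanged, and let $c$ be a constant depending on $\delta$.

By Hoeffding's inequality, $(A\xi)_i$ is sub-Gaussian with variance parameter of order $(A^2)_{ii}\le A_{ii}$. Hence

$$E\|A\xi\|_\infty^6\le c\sum_iA_{ii}^3\le ca_n\kappa_n\to0.$$

In the expansion of $E\operatorname{tr}\{(DA)^4\}$, only terms whose four indices coincide in pairs survive. Since $A_{ij}^2\le A_{ii}A_{jj}$,

$$E\|BDB\|^4\le E\operatorname{tr}\{(DA)^4\}\le c\sum_{i,j}A_{ii}A_{jj}A_{ij}^2\le ca_n^2\operatorname{tr}A^2\le ca_n\kappa_n\to0.$$

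Finally, $\|ADB\|\le\|BDB\|$. The third quantity in (12) thus has fourth moment at most $c\operatorname{tr}A^2/s^4\le c/(\sigma^2s^2)$, which tends to zero by b). ∎

*Proof of Corollary 2.* The uniform boundedness principle gives $k<\infty$, so (7) and (8) hold. Replace $\mathcal H$ by the closed span of $\{K(x,\cdot):x\in X\}$, and $g$ by its projection onto that span. No values on $X$ change, and a member of $\mathcal H$ vanishing on $X$ is now zero.

By passing to subsequences, we may suppose that $\lambda/n$ is either bounded away from zero or tends to zero. In the first case $g=0$ by (8), so $\kappa_n\le k/\lambda+nk^2/\lambda^2\to0$ and Theorem 1 applies. In the second case we verify the conditions of Theorem 2.

For $f\in\mathcal H$, let $f^{(n)}$ minimize $\sum_i\{h(x_i)-f(x_i)\}^2+\lambda\|h\|_{\mathcal H}^2$ over $h\in\mathcal H$. Its vector of values is $Af$, and comparison with $h=f$ shows that

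$$\|f^{(n)}\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad\|Af-f\|_n^2\le(\lambda/n)\|f\|_{\mathcal H}^2.\tag{13}$$

For a), let $g^{(n)}$ converge weakly, and hence pointwise, to $h$ along a subsequence. For $\delta>0$ and any $m$, consider the relatively open set of $x\in X$ at which $|g^{(n)}(x)-g(x)|<\delta$ for some $n\ge m$ in the subsequence. It is dense in $X$, by (13) and regularity. By Baire's theorem the intersection of these sets over $m$ is dense, and $|h-g|\le\delta$ on it. Since $h-g$ is continuous and $\delta$ is arbitrary, $h=g$.

Thus the bounded sequence $g^{(n)}$ converges weakly to $g$, and the first inequality in (13) makes the convergence strong. It follows that $\|Ag-g\|_\infty\le k^{1/2}\|g^{(n)}-g\|_{\mathcal H}\to0$.

For b), note that $\mathcal H$ has infinite dimension, since $W$ is invertible for every $n$. Take a subspace $V$ of dimension $m$. Regularity, the bound $\|f\|_n\le k^{1/2}\|f\|_{\mathcal H}$ and compactness of the unit sphere of $V$ give a constant $c>0$ such that $\|f\|_n\ge c\|f\|_{\mathcal H}$ on $V$ for all large $n$. By (13), eventually $\|Af\|\ge\|f\|/2$ on an $m$-dimensional subspace of $\mathbb R^n$, so $\operatorname{tr}A^2\ge m/4$. Hence $\operatorname{tr}A^2\to\infty$, and b) follows from (5). ∎
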